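\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\relu}[1]{\big[#1\big]_+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Over-Parameterization Thresholds for Fitting Sums of ReLUs\\ with Networks of Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many nodes a ReLU network of given depth must be allowed before it can be trained in polynomial time on data that a small network fits. The data are $N$ points of $\Z^d$ with $0/1$ labels, where $d$ is at most a sufficiently small power of $N$. They are fitted exactly by a two-layer ReLU network with a constant number $k$ of first-layer nodes and nonnegative second-layer weights. For every fixed depth $L\ge2$ and every $k\ge L+1$, we find the exponent of the threshold. If the coordinates are bounded by $N$, a fitting network of depth $L$ with $N^{\alpha}$ nodes can be found in polynomial time when $\alpha>1/(L-1)$, and cannot when $\alpha<1/(L-1)$, unless $\mathrm{NP}=\mathrm{RP}$. We also find the exponent for every other polynomial bound on the coordinates. It follows that, at every fixed depth, there is a training problem that is NP-hard under randomized reductions and becomes polynomial when one more layer is allowed, with the same data and the same number of nodes.
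\end{abstract}

\noindent\textbf{Keywords:} NP-hardness, ReLU neural network, over-parameterization, depth hierarchy

\section{Introduction}

A ReLU neural network of depth $L$ computes a function
\[
F=\tau\circ A_L\circ\dots\circ\tau\circ A_1 ,
\]
where the $A_\ell$ are affine maps and $\tau$ applies $[v]_+=\max(v,0)$ to each coordinate. To train it on data $\{(x^i,y^i)\}_{i=1}^N$ is to choose the affine maps so that $F(x^i)$ matches $y^i$.

Boob, Dey and Lan \cite{BDL} studied the two extremes of this problem at depth two. Training is NP-hard when the first layer has two nodes, and it takes polynomial time when the first layer has $N$ nodes. They asked what happens in between, and their wider concern was the complexity of fully connected networks with many layers. We consider both matters together. Suppose that the data are fitted by a network of constant size, and that the algorithm may return a much larger network of depth $L$. How much larger must it be, and how does the answer depend on $L$?

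\paragraph{Complexity of training a prescribed network}
Blum and Rivest \cite{BR} proved NP-hardness for a network of three threshold nodes. For ReLU nodes, hardness is known for small two-layer networks \cite{BDL,GKMR}, and in dimension two when the width is part of the input \cite{FH}. With two outputs the problem is $\exists\R$-complete \cite{BHJMW}. It is also NP-hard to compute the exact number of nodes that two hidden layers need to approximate a given network \cite{Lee}. If both the dimension and the architecture are fixed, polynomial-time algorithms exist \cite{ABMM,BDL,Myr}. These results do not say how much is gained by enlarging the network.

\paragraph{Complexity of training an enlarged network}
Any $N$ distinct points can be fitted with $O(N)$ nodes at depth two \cite{ZBHRV} and with $O(\sqrt N)$ nodes at depth three \cite{YSJ}. It has long been known that a richer hypothesis class can remove NP-hardness \cite{PV,BR,LSS}. In the other direction, Khot and Saket \cite{KS} showed that, unless $\mathrm{NP}=\mathrm{RP}$, an intersection of two halfspaces cannot be weakly learned by any function of a constant number of halfspaces. Ghoshal and Saket \cite{GS} extended this to two-term DNFs. These are the closest NP-hardness results known to us. They allow arbitrary later layers, but only a constant number of threshold nodes in the first layer.

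\paragraph{Related literature}
Under assumptions on local pseudorandom generators \cite{DV} or on lattice problems \cite{Tie}, intersections of a growing number of halfspaces are hard to learn with any hypothesis. Such results apply to all architectures alike, so they cannot tell one depth from another. Depth separations \cite{ES,Tel}, including the recent hierarchy of Safran \cite{Saf}, do distinguish depths, but they concern representation: a small shallow network for the target does not exist. In our setting a shallow network of constant size always exists, and the only obstacle is finding a network that fits.

\paragraph{Main Contributions}
Our data are points of $\Z^d$ with coordinates bounded by $M$ and with $0/1$ labels. They are fitted exactly by a two-layer network with $k$ first-layer nodes and nonnegative second-layer weights. The numbers $k$ and $L\ge2$ are constants.
\begin{itemize}
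\item NP-hardness: For $k\ge L+1$ and every constant $C$, it is NP-hard under randomized reductions to fit such data by a network of depth $L$ with $d^C$ nodes (Theorem~\ref{thm:hard}). No hidden layer has to be narrow, and the weights are unrestricted. It is hard even to reach error $1/3-\varepsilon$, or $1/2-\varepsilon$ if $k$ is a large enough constant. The instances have $M\le d^{(C+1)(L-1)}$.
\item Polynomial-time solvable cases: A fitting network of depth $L$ with $O(d^{2^k}M^{1/(L-1)})$ nodes can be found in polynomial time (Theorem~\ref{thm:alg}).
\item The threshold: For $k\ge L+1$, polynomially bounded $M$, and $d$ at most a small power of $N$, the bounds meet in the exponent. The threshold is $\min\{M,N\}$ nodes at depth two and $\min\{M^{1/(L-1)},\sqrt N\}$ nodes at depth $L\ge3$ (Corollary~\ref{cor:threshold}). This gives a depth hierarchy for training (Corollary~\ref{cor:hierarchy}).
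\end{itemize}

\section{Notation and Definitions}

We write $[n]=\{1,\dots,n\}$, and $\ind[\cdot]$ for an indicator. A \emph{data set} is a list of $N$ pairs $(x^i,y^i)\in\Z^d\times\{0,1\}$, possibly with repetitions. It has \emph{magnitude at most $M$}, where $M\ge1$, if all coordinates of all $x^i$ lie in $[-M,M]$.

A network of \emph{depth $L$} has $L$ layers of ReLU nodes, and its last layer is a single output node. As in \cite{BDL}, the output node is counted as a layer. Our hardness results allow arbitrary real weights, and they allow a node to read the input and all earlier layers. The networks built by our algorithm connect only consecutive layers.

Following \cite{BDL}, a \emph{$k$-ReLU NN} is a network of depth two,
\begin{equation}\label{eq:knn}
F(x)=\Big[w_0+\sum_{j=1}^k w_j\relu{a_j(x)}\Big]_+ ,
\end{equation}
with affine functions $a_j$. We call it \emph{positive} if $w_1,\dots,w_k\ge0$.

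A network $F$ \emph{fits} the data if $F(x^i)=y^i$ for all $i$. Its \emph{error} is the minimum over $c\in\R$ of the fraction of indices $i$ with $\ind[F(x^i)>c]\ne y^i$. Taking $c=1/2$ shows that the mean squared loss is at least a quarter of the error.

\begin{definition}[Over-parameterized training problem]\label{def:train}
In the problem $\mathrm{Train}(k,L,W)$, the input is a data set that is promised to be fitted by some positive $k$-ReLU NN. The task is to find a network of depth $L$ with at most $W$ nodes that fits the data.
\end{definition}

Constants hidden in $O(\cdot)$ may depend on the parameters that a statement declares fixed.

\section{Main Results}

For $k\ge L+1$, put
\[
\eta(k,L)=\max\Big\{\frac13,\ \frac12-\frac{3}{2(k-L+1)}\Big\}.
\]

\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$ and integers $L\ge2$, $k\ge L+1$ and $C\ge1$. Fix an integer $C'$, with $C'\ge C+2$ if $L=2$ and $C'\ge2C+1$ if $L\ge3$. There is a randomized polynomial-time reduction that maps a SAT formula to a dimension $d$ and a data set in that dimension, with $N=d^{C'}$ points and magnitude at most $d^{(C+1)(L-1)}$, such that:
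\begin{enumerate}[(i)]
\item if the formula is satisfiable, then a positive $k$-ReLU NN fits the data;
\item if it is unsatisfiable, then with probability at least $0.99$, every network of depth $L$ with at most $d^C$ nodes has error at least $\eta(k,L)-\varepsilon$.
\end{enumerate}
The dimension $d$ can be required to exceed any given constant.
\end{theorem}

The proof is in Section~\ref{sec:hard}. It has two parts.

The first part produces a random point with two properties. For a satisfiable formula, the point lies on all but at most one of $k$ hidden hyperplanes. For an unsatisfiable formula, any fixed hyperplane cuts a small neighborhood of the point, taken inside a suitable subspace, with probability below $d^{-C}$. The difficulty is to make $C$ arbitrarily large while $k$ stays fixed. We use a Boolean function of degree $2^h$ that cannot be made constant by fixing fewer than $3^h$ variables. The degree governs the dimension and the number $3^h$ governs the probability. Nisan and Wigderson \cite{NW} used a gap of this kind to separate communication complexity from the logarithm of the rank. The function is due to Ambainis \cite{Amb}, and its large certificates were exploited in \cite{OWZST}.

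The second part superimposes $L-1$ such points at decreasing scales. Each scale makes one more layer of the large network affine, much as a random restriction removes a layer of a Boolean circuit \cite{FSS}. Each scale costs the small network at most one node. At the end, the large network is a linear classifier on a planar gadget, while the small network has enough nodes left to fit that gadget.

In terms of the magnitude bound $M$, Theorem~\ref{thm:hard} rules out $M^{1/(L-1)}/d$ nodes. The next result shows that this exponent of $M$ cannot be improved.

\begin{theorem}\label{thm:alg}
Fix $L\ge2$ and $k\ge1$. On data of magnitude at most $M$, the problem $\mathrm{Train}(k,L,W)$ has a deterministic polynomial-time algorithm with
\[
W=\begin{cases}
O\big(\min\{d^{2^k}M,\ N\}\big)&\text{if }L=2,\\[2pt]
O\big(\min\{d^{2^k}M^{1/(L-1)},\ \sqrt N\}\big)&\text{if }L\ge3.
\end{cases}
\]
\end{theorem}

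The proof, in Appendix~\ref{app:alg}, combines familiar tools. The points labeled $1$ lie on a union of hyperplanes, so a polynomial of constant degree vanishes on them \cite{VMS}. We find a suitable polynomial by linearization \cite{BR,LSS} and evaluate it by extracting digits of the input \cite{BHLM}. The bounds $N$ and $\sqrt N$ are the memorization bounds of \cite{ZBHRV,YSJ}. The exponent $1/(L-1)$ is also familiar, from counting the linear pieces of a network \cite{Tel}. Theorem~\ref{thm:hard} shows that it governs efficient training even when a constant number of pieces would fit the data.

\begin{corollary}\label{cor:threshold}
Fix $L\ge2$, $k\ge1$ and $\alpha,\beta>0$, and let
\[
\alpha^*=\begin{cases}\min\{\beta,\ 1\}&\text{if }L=2,\\ \min\{\beta/(L-1),\ 1/2\}&\text{if }L\ge3.\end{cases}
\]
Consider $\mathrm{Train}(k,L,N^\alpha)$ for all sufficiently large $N$, on data of magnitude at most $N^\beta$ and dimension at most $N^\gamma$.
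\begin{enumerate}[(i)]
\item If $\alpha>\alpha^*$, then for all sufficiently small $\gamma>0$ the problem has a polynomial-time algorithm.
\item If $\alpha<\alpha^*$ and $k\ge L+1$, then for every $\gamma>0$ it has no randomized polynomial-time algorithm, unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{corollary}

The short proof is in Appendix~\ref{app:cor}. For $\beta=1$ we have $\alpha^*=1/(L-1)$ at every depth. Applying (ii) at depth $L$ and (i) at depth $L+1$ gives the following.

\begin{corollary}\label{cor:hierarchy}
Fix $L\ge2$ and $1/L<\alpha<1/(L-1)$. There is $\gamma>0$ such that, for large $N$ and data of magnitude at most $N$ and dimension at most $N^\gamma$, the problem $\mathrm{Train}(L+1,L+1,N^\alpha)$ has a polynomial-time algorithm, while $\mathrm{Train}(L+1,L,N^\alpha)$ has none unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

\section{Training Below the Threshold is NP-hard}\label{sec:hard}

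We first describe the problem from which we reduce. A \emph{system of size $n$} has at most $n$ variables $\xi_i$, each with a finite range $\Sigma_i$ of size at most $n$. It has at most $n$ \emph{equations} $E(\xi)=0$, where each $E$ has the form
\[
E(\xi)=\ind[\xi_i\in T]-\ind[\xi_{i'}\in T'].
\]
It also has a distinguished nonempty set $I$ of variable indices.

A \emph{cylinder of degree at most $\Delta$} is the indicator of a conjunction of at most $\Delta$ conditions of the form $\xi_i=\omega$. There are at most $n^{3\Delta}$ such cylinders. Let $\cP_\Delta$ be the real vector space of functions on $\prod_i\Sigma_i$ that they span. It contains the constant function $1$, and $\cP_\Delta\cdot\cP_{\Delta'}\subseteq\cP_{\Delta+\Delta'}$.

\begin{definition}[Spread system]\label{def:spread}
Let $r=\lceil\log^2n\rceil$. A system of size $n$ is \emph{$\kappa$-spread} if the following holds for every linear functional $V$ on $\cP_1$ that satisfies $V(1)=1$ and $|V(E)|\le1/n$ for all equations $E$. For all but at most an $n^{-\kappa}$ fraction of the indices $i\in I$, there are at least $r$ values $\omega\in\Sigma_i$ with $|V(\ind[\xi_i=\omega])|\ge1/n$.
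\end{definition}

Evaluation at a solution is a functional that uses one value of each variable. In a spread system, even a signed and approximate solution has to use many values of almost every variable in $I$.

\begin{proposition}\label{prop:spread}
There are an absolute constant $\kappa>0$ and a polynomial-time reduction from SAT to systems that maps satisfiable formulas to systems with a solution, and unsatisfiable formulas to $\kappa$-spread systems. The size $n$ is polynomially bounded and can be required to exceed any given constant.
\end{proposition}

The proof is in Appendix~\ref{app:spread}. From now on, $n$ is large in terms of all fixed parameters.

Our data points will be tuples of functions in $\cP_\Delta$, so we need coordinates on this space. Choose a base value in each $\Sigma_i$. Call a cylinder \emph{basic} if its conditions concern distinct variables and use no base value.

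\begin{observation}\label{obs:basis}
The basic cylinders of degree at most $\Delta$ form a basis of $\cP_\Delta$. If $\|\psi\|_1$ is the sum of the absolute values of the coordinates of $\psi\in\cP_\Delta$, then $\|\psi\|_1\le n^{4\Delta}\max|\psi|$. Integer-valued functions have integer coordinates, and each coordinate can be computed from at most $2^\Delta$ values of $\psi$.
\end{observation}

Indeed, the indicator of a base value is $1$ minus the indicators of the other values, so the basic cylinders span. By inclusion--exclusion, the coefficient of the basic cylinder $\ind[\xi_T=\omega]$ must be $\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\psi(\xi^{T'})$, where $\xi^{T'}$ agrees with $\omega$ on $T'$ and takes base values elsewhere. All the claims follow.

The next lemma supplies the Boolean functions used in the reduction. For $S\subseteq[m]$, let $\E_S$ denote the average over the variables $z_\nu\in\{\pm1\}$ with $\nu\in S$, the other variables being held fixed.

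\begin{lemma}\label{lem:boolean}
Let $k,h\ge1$, $m=k4^h$ and $D=k2^h$. There are functions $\phi_1,\dots,\phi_k:\{\pm1\}^m\to\{0,1\}$ of degree at most $D$, with pairwise disjoint supports, that have the following property. For every $j\in[k]$ and every $X\subseteq[m]$ with $|X|<3^h$, there are a set $S\subseteq[m]\setminus X$ of size $D$ and a function $G:\{\pm1\}^m\to[-2^D,2^D]$ of degree at most $D$ such that $\E_S[G\phi_j]$ is identically $1$.
\end{lemma}

The proof is in Appendix~\ref{app:boolean}.

\begin{definition}[Random selector]
Independently for each $\nu\in[m]$, choose a uniform index $i_\nu\in I$ and a uniform map $\theta_\nu:\Sigma_{i_\nu}\to\{\pm1\}$. Put $z_\nu(\xi)=\theta_\nu(\xi_{i_\nu})$ and $\Phi_j(\xi)=\phi_j(z(\xi))$. We call $\Phi=(\Phi_1,\dots,\Phi_k)$ a \emph{random selector}.
\end{definition}

Each $\Phi_j$ is a $0/1$-valued member of $\cP_D$, and at every $\xi$ at most one of them is nonzero.

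\subsection{Reduction}

Put $s=L-1$ and $t=k-s$, so that $t\ge2$. We use a planar gadget of constant size. A \emph{linear classifier} on $\R^2$ is a function $\ind[b(p)>0]$ with $b$ affine, possibly constant.

\begin{lemma}\label{lem:gadget}
There are a finite nonempty set $Z\subset\Z^2$ and affine functions $b_1,\dots,b_t$ with integer coefficients such that
\[
y(p):=\sum_{q=1}^t\relu{b_q(p)}\in\{0,1\}\qquad\text{for all }p\in Z,
\]
and every linear classifier differs from $y$ on at least an $\eta(k,L)$ fraction of $Z$.
\end{lemma}

The proof is in Appendix~\ref{app:gadget}.

\paragraph{Parameters}
Choose a constant $h$ so large that
\begin{equation}\label{eq:h}
\kappa3^h/3\ \ge\ 40sk2^h(3C+1).
\end{equation}
Let $m$ and $D$ be as in Lemma~\ref{lem:boolean}, and set
\[
B=n^{40sD},\qquad d=B^3,\qquad Q=Bd^C,\qquad \delta=n^{-\kappa3^h/3}.
\]
Then \eqref{eq:h} says that $\delta\le1/Q$. For $\ell\in[s]$, define the scale $H_\ell$ and the radius $R_\ell$ by
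\[
H_\ell=B(BQ)^{s-\ell},\qquad R_\ell=\tfrac14H_\ell\, n^{-10D}.
\]
Let $\Delta_{s+1}=sD$ and $\Delta_\ell=\Delta_{\ell+1}+3D$, so that $\Delta_1=4sD$. Put $\cE_\ell=(\cP_{\Delta_\ell})^k$. An element of $\cE_\ell$ is a tuple $x=(x_1,\dots,x_k)$ of functions, and we call $x_j$ its $j$-th \emph{slot}. In the basis of Observation~\ref{obs:basis}, the spaces $\cE_1\supseteq\dots\supseteq\cE_{s+1}$ are nested coordinate subspaces. Since $\dim\cE_1\le d$, we regard $\cE_1$ as a subspace of $\R^d$ by appending zero coordinates.

\paragraph{Drawing one data point}
Perform the following steps independently for each $\ell\in[s]$.
\begin{enumerate}
\item Draw a random selector $\Phi^\ell$.
\item List the \emph{generators of scale $\ell$}. A generator has a function $\mu\psi$ in one slot $j$ and zero in the other slots. Here $\mu$ is a cylinder of degree at most $\Delta_{\ell+1}+2D$, and $\psi$ is either $\Phi^\ell_j$ or an equation $E$. All generators lie in $\cE_\ell$.
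\item Put $v^\ell=\sum_g\lambda_gg$, where $g$ runs over these generators and the $\lambda_g$ are independent and uniform in $[Q]$.
\end{enumerate}
Say that $j\in[k]$ \emph{survives} at $\xi$ if $\Phi^\ell_j(\xi)=0$ for all $\ell\in[s]$. At least $k-s=t$ indices survive at every $\xi$. For $q\in[t]$, define the tuple $e^q$ by
\[
e^q_j(\xi)=\ind[\,j\text{ is the $q$-th smallest survivor at }\xi\,].
\]
This is a function of the vectors $\Phi^1(\xi),\dots,\Phi^s(\xi)$. The indicators of the possible values of $\Phi^\ell(\xi)$ are the $\Phi^\ell_j$ and $1-\sum_j\Phi^\ell_j$, which all lie in $\cP_D$. Hence $e^q\in\cE_{s+1}$. Finally, define the affine map
\begin{equation}\label{eq:point}
x(p)=-\sum_{\ell=1}^sH_\ell v^\ell+\sum_{q=1}^tb_q(p)\,e^q\qquad(p\in\R^2).
\end{equation}
Choose $p\in Z$ uniformly and output $(x(p),y(p))$.

The data set consists of $N=d^{C'}$ independent draws, each with fresh selectors and coefficients. By Observation~\ref{obs:basis}, the points have integer coordinates and can be computed in polynomial time. We may take $n$ to be a power of two and repeat rejected choices from $I$ and $Z$, so the sampling uses fair coins with negligible statistical error.

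The analysis uses the convex sets $K_0=\cE_1$ and
\[
K_\ell=-\sum_{\ell'\le\ell}H_{\ell'}v^{\ell'}+\{x\in\cE_{\ell+1}:\|x\|_1\le R_\ell\}\qquad(\ell\in[s]).
\]
The set $K_\ell$ depends only on the first $\ell$ scales.

\begin{lemma}\label{lem:nested}
We always have $K_0\supseteq K_1\supseteq\dots\supseteq K_s$ and $x(p)\in K_s$ for all $p\in Z$. The data have magnitude at most $d^{(C+1)s}$.
\end{lemma}

\begin{proof}
Let $A=n^{29sD}$, so that $B\ge8An^{10D}$. A scale has at most $k(n+1)n^{3\Delta_1}$ generators, each of norm at most $n^{4\Delta_1}$. Hence $\|v^\ell\|_1\le QA$. For $1\le\ell<s$ we have $v^{\ell+1}\in\cE_{\ell+1}$ and
\[
H_{\ell+1}QA+R_{\ell+1}\le2H_{\ell+1}QA=2H_\ell A/B\le R_\ell ,
\]
which gives $K_{\ell+1}\subseteq K_\ell$. For $p\in Z$, the second sum in \eqref{eq:point} lies in $\cE_{s+1}$ and has norm $O(n^{4sD})\le A\le R_s$. Thus $x(p)\in K_s$. Every point of $K_1$ has norm at most
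\[
2H_1QA\le B(BQ)^s=B^{2s+1}d^{Cs}\le d^{(C+1)s}.\qedhere
\]
\end{proof}

We start with the forward direction of the reduction.

\begin{lemma}\label{lem:forward}
If the system has a solution, then one positive $k$-ReLU NN fits every data point that can be drawn.
\end{lemma}

\begin{proof}
Let $\xi^*$ be a solution and let $a_j(x)=x_j(\xi^*)$, which is a linear function of the coordinates of $x$. All equations vanish at $\xi^*$, and cylinders are nonnegative. So $v^\ell_j(\xi^*)\ge0$, with equality when $\Phi^\ell_j(\xi^*)=0$.

If $j$ does not survive at $\xi^*$, then $e^q_j(\xi^*)=0$ for all $q$, and $a_j(x(p))\le0$. If $j$ is the $q$-th survivor, then $a_j(x(p))$ equals $b_q(p)$ when $q\le t$, and equals $0$ otherwise. Therefore
\[
\sum_{j=1}^k\relu{a_j(x(p))}=\sum_{q=1}^t\relu{b_q(p)}=y(p).
\]
Take $w_0=0$ and $w_1=\dots=w_k=1$ in \eqref{eq:knn}.
\end{proof}

For the reverse direction, assume in the next three lemmas that the system is $\kappa$-spread.

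\subsubsection{Random Selectors and a Single Node}

The key lemma says that a fixed normalized functional is very unlikely to be small on all the generators.

\begin{lemma}\label{lem:key}
Let $V$ be a linear functional on $\cP_{3D}$ with $V(1)=1$, and let $j\in[k]$. With probability at least $1-\delta$ over a random selector $\Phi$, there are a cylinder $\mu$ of degree at most $2D$ and a function $\psi$, equal to $\Phi_j$ or to an equation, with
\[
|V(\mu\psi)|\ge n^{-10D}.
\]
\end{lemma}

\begin{proof}
We may assume that
\begin{equation}\label{eq:small}
|V(\mu E)|<n^{-10D}\quad\text{for all equations $E$ and all cylinders $\mu$ of degree at most $2D$,}
\end{equation}
since otherwise the conclusion holds for every $\Phi$.

\emph{Step 1: revealing the indices.} Reveal $i_1,\dots,i_m$ in order. A \emph{record} is a tuple $\omega=(\omega_\nu)_{\nu\in T}$, where $T\subseteq[m]$, $|T|\le D$ and $\omega_\nu\in\Sigma_{i_\nu}$. Its length is $|\omega|=|T|$, and its cylinder is $\mu_\omega=\prod_{\nu\in T}\ind[\xi_{i_\nu}=\omega_\nu]$. We build sets of records $\cM_0\subseteq\dots\subseteq\cM_m$, where $\cM_\nu$ depends only on $i_1,\dots,i_\nu$, such that every member satisfies
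\begin{equation}\label{eq:heavy}
|V(\mu_\omega)|\ge n^{-|\omega|}.
\end{equation}

The set $\cM_0$ contains only the empty record. For $\omega\in\cM_{\nu-1}$ with $|\omega|<D$, define $V_\omega(\psi)=V(\mu_\omega\psi)/V(\mu_\omega)$ on $\cP_1$. Then $V_\omega(1)=1$, and $|V_\omega(E)|\le1/n$ for all $E$ by \eqref{eq:small} and \eqref{eq:heavy}. So Definition~\ref{def:spread} applies to $V_\omega$.

Call $\nu$ \emph{good} if, for each such $\omega$, at least $r$ values $\omega'\in\Sigma_{i_\nu}$ satisfy $|V_\omega(\ind[\xi_{i_\nu}=\omega'])|\ge1/n$. In that case, form $\cM_\nu$ by adding to $\cM_{\nu-1}$, for each such $\omega$, its extensions at position $\nu$ by the first $r$ of these values. The new records satisfy \eqref{eq:heavy}. If $\nu$ is not good, put $\cM_\nu=\cM_{\nu-1}$.

We have $|\cM_\nu|\le(r+1)^\nu$. Conditional on $i_1,\dots,i_{\nu-1}$, position $\nu$ therefore fails to be good with probability at most $(r+1)^mn^{-\kappa}\le n^{-\kappa/2}$. Let $X$ be the set of positions that are not good. A union bound over the subsets of $[m]$ of size $3^h$ gives
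\begin{equation}\label{eq:X}
\Pr\big[|X|\ge3^h\big]\le2^mn^{-\kappa3^h/2}.
\end{equation}

\emph{Step 2: revealing the signs.} Fix indices for which $|X|<3^h$, and take $S$ and $G$ from Lemma~\ref{lem:boolean}. There are records $\omega^1,\dots,\omega^r\in\cM_m$ with domain $S$ that differ pairwise at every position of $S$. To construct them, start from $r$ empty records and go through $S$ in increasing order. Each position is good, so each current record has $r$ available extensions, and we can choose $r$ distinct values greedily.

Fix the maps $\theta_\nu$ for $\nu\notin S$, and write $z'=(z_\nu)_{\nu\notin S}$. For $l\in[r]$ and $\sigma\in\{\pm1\}^S$, put
\[
J_l(\sigma)=V\big(\mu_{\omega^l}\cdot(G\phi_j)(\sigma,z')\big).
\]
Since $\E_S[G\phi_j]=1$, the average of $J_l(\sigma)$ over $\sigma$ is $V(\mu_{\omega^l})$. By \eqref{eq:heavy}, some $\sigma^l$ has $|J_l(\sigma^l)|\ge n^{-D}$.

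The $r$ vectors $(\theta_\nu(\omega^l_\nu))_{\nu\in S}$ are independent and uniform, because the records differ at every position. Except with probability $(1-2^{-D})^r$, there is an $l$ for which the $l$-th vector equals $\sigma^l$. For this $l$ we have $z_S=\sigma^l$ on the support of $\mu_{\omega^l}$. Hence
\[
\big|V\big(\mu_{\omega^l}\,G(z)\,\Phi_j\big)\big|=|J_l(\sigma^l)|\ge n^{-D}.
\]
The function $\mu_{\omega^l}G(z)$ lies in $\cP_{2D}$ and has norm at most $2^Dn^{8D}\le n^{9D}$. Expanding it in basic cylinders gives a cylinder $\mu$ with $|V(\mu\Phi_j)|\ge n^{-10D}$.

Finally, $D$ and $m$ are constants and $r\ge\log^2n$. So the sum of $(1-2^{-D})^r$ and the bound in \eqref{eq:X} is at most $\delta$ for large $n$.
\end{proof}

We can now show that a single node rarely bends inside $K_\ell$.

\begin{lemma}\label{lem:node}
Fix $\ell\in[s]$, the random choices at the scales before $\ell$, and an affine function $a$ on $\cE_1$. With probability at least $1-2/Q$ over the choices at scale $\ell$, the function $[a]_+$ is affine on $K_\ell$.
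\end{lemma}

\begin{proof}
Let $U$ be the linear part of $a$, and let $u$ be the largest absolute value of $U$ on a basis vector of $\cE_{\ell+1}$. On $K_\ell$, the function $a$ differs from its value at the center by at most $uR_\ell$. If $u=0$, then $a$ is constant on $K_\ell$ and we are done.

Otherwise, suppose that the maximum is attained at the basic cylinder $\mu_0$ in slot $j$. Write $U_j$ for the restriction of $U$ to that slot. Define
\[
V(\psi)=U_j(\mu_0\psi)/U_j(\mu_0)\qquad(\psi\in\cP_{3D}).
\]
This is well defined because $\Delta_{\ell+1}+3D\le\Delta_1$. By Lemma~\ref{lem:key}, with probability at least $1-\delta$ over $\Phi^\ell$, some generator $g$ of scale $\ell$ has $|U(g)|\ge un^{-10D}$.

Fix such a $\Phi^\ell$ and $g$, and all coefficients except $\lambda_g$. As $\lambda_g$ runs through $[Q]$, the value of $a$ at the center of $K_\ell$ runs through an arithmetic progression. Its step has absolute value at least $H_\ell un^{-10D}=4uR_\ell$. So at most one term has absolute value at most $uR_\ell$. For every other term, $a$ has constant sign on $K_\ell$. The total failure probability is at most $\delta+1/Q\le2/Q$.
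\end{proof}

\subsubsection{From a Single Node to the Complete Network}

\begin{lemma}\label{lem:reverse}
Let $F$ be a network of depth $L$ with at most $d^C$ nodes, and let $c\in\R$. For one random data point $(x,y)$,
\[
\Pr\big[\ind[F(x)>c]\ne y\big]\ge(1-2/B)\,\eta(k,L).
\]
\end{lemma}

\begin{proof}
For $0\le\ell\le s$, let $\mathcal A_\ell$ be the event that the outputs of all nodes in layers $1,\dots,\ell$ are affine on $K_\ell$. It depends only on the first $\ell$ scales, and $\mathcal A_0$ always holds.

Fix choices at the first $\ell-1$ scales for which $\mathcal A_{\ell-1}$ holds. The input of each node in layer $\ell$ agrees on $K_{\ell-1}$ with an affine function, which we can choose before drawing scale $\ell$. We have $K_\ell\subseteq K_{\ell-1}$. By Lemma~\ref{lem:node}, the output of this node is affine on $K_\ell$ except with probability $2/Q$. The earlier nodes remain affine on $K_\ell$. Summing over all nodes in the first $s$ layers,
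\[
\Pr[\mathcal A_s]\ge1-2d^C/Q=1-2/B.
\]

On $\mathcal A_s$, the input of the output node is affine on $K_s$. This set contains $x(p)$ for all $p\in Z$, and $x(p)$ is affine in $p$. Thus $p\mapsto\ind[F(x(p))>c]$ agrees on $Z$ with a linear classifier. The point $p$ is uniform in $Z$ and independent of the scales, so Lemma~\ref{lem:gadget} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Proposition~\ref{prop:spread} and draw the data as above. Lemma~\ref{lem:nested} bounds the magnitude, and Lemma~\ref{lem:forward} gives (i).

For (ii), we use two standard results. The classifiers computed by a feedforward ReLU architecture with $P$ parameters, $L$ layers and a thresholded output have VC dimension $O(PL\log P)$ \cite{BHLM}. For a class of VC dimension at most $v$ and $N\ge v$ independent samples, with probability at least $0.995$ every empirical error is within $O\big(\sqrt{(v/N)\log(2N/v)}\big)$ of its expectation \cite{VC}.

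Every network of depth $L$ with at most $d^C$ nodes embeds in one architecture, which has $d^C$ nodes in each of its first $L-1$ layers and all forward connections. This architecture has $O(d^{2C})$ parameters, and $O(d^{C+1})$ if $L=2$. The cutoff $c$ can be absorbed in the output node. In both cases we may take $v$ with $v/N=O(\log d/d)$. For large $n$, all empirical errors are therefore within $\varepsilon/2$ of their expectations with probability at least $0.995$. Also $2/B\le\varepsilon/2$. Lemma~\ref{lem:reverse} now gives (ii).
\end{proof}

\section{Discussion}

At depth two, Corollary~\ref{cor:threshold} addresses the question of \cite{BDL} about the range between two and $N$ nodes. For every $\varepsilon>0$, training remains NP-hard under randomized reductions with $N^{1-\varepsilon}$ nodes, even when three first-layer nodes suffice. At each larger fixed depth $L$, it remains hard with $N^{1/2-\varepsilon}$ nodes when $L+1$ first-layer nodes suffice. These two statements need only polynomially bounded coordinates. Their exponents are optimal for arbitrary consistent $0/1$ data, because memorization does not use the promise.

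For smaller coordinates, the algorithm does use the promise of $0/1$ labels and nonnegative second-layer weights. With weights of both signs the lower bounds still apply, but the data can encode an arbitrary intersection of $k$ halfspaces, and we have no matching algorithm. We also leave open the exact dependence on $d$, and whether the reduction can be made deterministic at the same magnitude. Finally, the reduction spends one node of the small network on each layer of the large one. It would be interesting to know whether the threshold $M^{1/(L-1)}$ persists when $k$ is fixed and $L$ is much larger than $k$.

\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We may assume that $M$ is an integer. We give two constructions and run the one whose bound on the number of nodes is smaller. In particular, the first is used only when its size is $O(N)$.

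\paragraph{Finding a polynomial}
Absorb the weights $w_j\ge0$ of the promised network into the functions $a_j$. Then
\[
w_0+\sum_j\relu{a_j(x)}=\max_{S\subseteq[k]}\Big(w_0+\sum_{j\in S}a_j(x)\Big).
\]
This maximum equals $1$ at the points labeled $1$ and is at most $0$ at the points labeled $0$. So the polynomial $\prod_{S\subseteq[k]}\big(1-w_0-\sum_{j\in S}a_j(x)\big)$, of degree at most $K=2^k$, satisfies
\[
P(x^i)=0\ \text{ if }y^i=1,\qquad P(x^i)\ge1\ \text{ if }y^i=0.
\]
These conditions form a linear program with integer data in the $O(d^K)$ coefficients of $P$. We find a rational solution $P$ in polynomial time. The function $[1-P(x)]_+$ fits the data, and we now compute it exactly on $\{-M,\dots,M\}^d$.

\paragraph{Evaluating the polynomial}
Let $T=\lceil(2M+1)^{1/(L-1)}\rceil$. Each coordinate, after adding $M$, has $L-1$ digits in base $T$. For $\ell=1,\dots,L-2$, layer $\ell$ extracts one digit of each coordinate. Suppose that the current remainder $\rho\in\{0,\dots,T^{L-\ell}-1\}$ is an affine function of the preceding layer. Its leading digit is
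\[
\sum_{c=1}^{T-1}\Big(\relu{\rho-cT^{L-\ell-1}+1}-\relu{\rho-cT^{L-\ell-1}}\Big).
\]
The number $\rho$ and the earlier digits are nonnegative, so one node each carries them forward. The next remainder is then an affine function of layer $\ell$. These layers have $O(dT)$ nodes in total. The final remainder is the last digit. Thus all $d(L-1)$ digits are affine functions of layer $L-2$, or of the input if $L=2$.

Write $P$ as a polynomial in the digits. It has $O(d^K)$ monomials. A product of $q$ digits, with $1\le q\le K$ and repetitions allowed, satisfies
\[
u_1\cdots u_q=\frac1{q!}\sum_{S\subseteq[q]}(-1)^{q-|S|}\Big(\sum_{i\in S}u_i\Big)^q .
\]
Each inner sum $v$ is an integer in $[0,KT]$. On these integers, $v^q$ is a linear combination of the nodes $[v-c]_+$ with $0\le c<KT$, by piecewise linear interpolation. So $P$ is an affine function of a layer $L-1$ with $O(d^KT)$ nodes. The output node computes $[1-P]_+$.

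\paragraph{Memorization}
We include this construction to verify the running time. Delete repeated points, whose labels agree by the promise. The linear function $u(x)=\sum_{i=1}^d(2M+1)^{i-1}x_i$ takes distinct integer values on the remaining points. The function
\[
\Lambda(v)=[v+1]_+-2[v]_++[v-1]_+
\]
equals $\ind[v=0]$ on the integers. For $L=2$, use $\big[\sum_{i:y^i=1}\Lambda(u(x)-u(x^i))\big]_+$, which has at most $3N+1$ nodes.

For $L\ge3$, let $q=\lceil\sqrt N\rceil$. Sort the points by $u$ and split them into at most $q$ consecutive blocks of at most $q$ points. The first layer has the nodes $[u(x)-c]_+$, where $c$ is the smallest or largest value of $u$ in a block. By interpolating between blocks, any function that is affine in $u$ on each block agrees on the data with an affine function of this layer.

For $l\in[q]$, define such a function $g_l$ as follows. If a block has an $l$-th point $x'$ and its label is $1$, put $g_l(x)=u(x)-u(x')$ on that block. Otherwise put $g_l=1$ on that block. Then $\big[\sum_l\Lambda(g_l(x))\big]_+$ fits the data with depth three and at most $5q+1$ nodes. Each further layer copies the output with one node. \qed

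\subsection{Proof of Corollary~\ref{cor:threshold}}\label{app:cor}

Part (i) follows from Theorem~\ref{thm:alg} whenever $2^k\gamma<\alpha-\alpha^*$.

For (ii), choose a large integer $C'$ and put $C=\lceil\alpha C'\rceil$. Since $\alpha<\alpha^*$, we can arrange that $C'$ satisfies the condition of Theorem~\ref{thm:hard}, that $(C+1)(L-1)\le\beta C'$, and that $\gamma C'\ge1$. The reduction, with $\varepsilon=1/10$, then gives data of magnitude at most $N^\beta$ and dimension at most $N^\gamma$, and $N^\alpha\le d^C$.

Run the supposed algorithm on these data for its polynomial time bound. Accept if it returns a network of depth $L$ with at most $d^C$ nodes that fits the data. This decides SAT with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ by the self-reducibility of SAT. \qed

\subsection{Proof of Proposition~\ref{prop:spread}}\label{app:spread}

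We use two published results. A \emph{label cover} instance is a bipartite multigraph with an alphabet $\Sigma$ and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling $\xi$ satisfies $e$ if $\pi_e(\xi_u)=\xi_v$. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies.

\begin{theorem}[{Dinur and Steurer \cite[Corollary 1.4]{DS}, building on \cite{MR}}]\label{thm:lc}
For every constant $c>0$, it is NP-hard to decide whether a label cover instance of size $n_0$, with $|\Sigma|\le n_0$, has value $1$ or value at most $(\log n_0)^{-c}$.
\end{theorem}

The second result is the hitting property of expander walks \cite[Theorem 3.6]{HLW}, applied to a power of an explicit constant-degree expander on $J\times J$.

\begin{lemma}\label{lem:walk}
Given a finite nonempty set $J$, a number $0<\lambda\le1/2$ and an integer $b\ge1$, one can construct a list of tuples in $J^{b+1}$, in time polynomial in $|J|$ and $\lambda^{-b}$, with the following property. For every subset of $J$ of density at most $\zeta$, at most a $(\zeta+\lambda)^b$ fraction of the tuples have all their entries in that subset.
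\end{lemma}

\paragraph{The system}
Take an instance from Theorem~\ref{thm:lc} with $c=7$. We may assume that $n_0$ is large, since an instance of bounded size can be solved and replaced by a fixed larger instance with the same answer. Let $\rho$ be a power of two with $\log^3n_0\le\rho<2\log^3n_0$. The value is then $1$ or at most $\rho^{-2}$.

Let $\mathcal F$ be a pairwise independent family of uniform maps $\Sigma\to[\rho^3]$. Let $\mathcal G$ be a four-wise independent family of uniform maps $\Sigma\to\{\pm1\}$. Polynomials of degree at most three over a binary field give such families of size $O(n_0^4)$.

A \emph{probe} consists of an edge $e=(u,v)$, a map $f\in\mathcal F$, and a tuple $(g_0,\dots,g_b)$ from the list of Lemma~\ref{lem:walk} with $J=\mathcal G$, $\lambda=1/16$ and $b=\lceil16\ln\rho\rceil$. Its \emph{outcome} on a labeling is
\[
\big(f(\xi_u),g_0(\xi_u),\dots,g_b(\xi_u)\big)\in[\rho^3]\times\{\pm1\}^{b+1}.
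\]
There are $n_0^{O(1)}$ probes, and the outcome set has size $\rho^{O(1)}$.

A \emph{window} is a tuple of probes from the list of Lemma~\ref{lem:walk}, now with $J$ the set of probes, $\lambda=1/\rho$ and length parameter $b'=\lceil2\log n_0/\log\rho\rceil$. There are $n_0^{O(1)}$ windows. The product of the outcome sets of the probes in a window has size $\rho^{O(b')}=n_0^{O(1)}$.

The system has a variable with range $\Sigma$ for each vertex. For each window it has a variable whose range is this product of outcome sets. The window variables form $I$. There are two kinds of equations.
\begin{enumerate}[(a)]
\item For each edge $e=(u,v)$ and each $\omega\in\Sigma$, we require $\ind[\pi_e(\xi_u)=\omega]=\ind[\xi_v=\omega]$.
\item Take a window, one of its probes, an index $0\le l\le b$ and a pair $(w,\sigma)\in[\rho^3]\times\{\pm1\}$. We require that $\ind[f(\xi_u)=w,\ g_l(\xi_u)=\sigma]$ equal the indicator that the corresponding two entries of the window variable are $(w,\sigma)$.
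\end{enumerate}
Let $n=n_0^{O(1)}$ be a power of two that bounds the numbers of variables and equations, and is at least $16n_0^2$ times the size of every range. A labeling that satisfies all edges, together with its outcomes, solves the system.

\paragraph{The system is spread when the value is small}
Suppose that the value is at most $\rho^{-2}$, and let $V$ be as in Definition~\ref{def:spread}. Put $\vartheta=1/(2n_0^2)$. Call a label $\omega$ of a vertex $u$ \emph{heavy} if $|V(\ind[\xi_u=\omega])|\ge\vartheta$. We first decode a labeling from $V$, as in \cite{ABSS}.

Since $V(1)=1$, each right vertex $v$ has a label $\omega_v$ with $|V(\ind[\xi_v=\omega_v])|\ge1/n_0$. For an edge $e=(u,v)$, equation (a) gives $|V(\ind[\pi_e(\xi_u)=\omega_v])|\ge1/(2n_0)$. So some heavy label of $u$ projects to $\omega_v$. Give each left vertex a uniformly random heavy label. An edge whose left endpoint has fewer than $\rho$ heavy labels is satisfied with probability at least $1/\rho$. Such edges therefore make up at most a $1/\rho$ fraction of all edges.

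Now let $u$ have at least $\rho$ heavy labels, and fix $\rho$ of them. A random $f\in\mathcal F$ is injective on these labels except with probability at most $1/\rho$. Fix such an $f$. For each of their $\rho$ images $w$, put
\[
Y_w(g)=\sum_{\omega:f(\omega)=w}g(\omega)\,V(\ind[\xi_u=\omega]).
\]
For uniform $g\in\mathcal G$ we have $\E Y_w^2\ge\vartheta^2$ and $\E Y_w^4\le3(\E Y_w^2)^2$. The Paley--Zygmund inequality gives $\Pr[|Y_w|\ge\vartheta/2]\ge3/16$. By averaging, at least $1/8$ of the maps $g$ have $|Y_w(g)|\ge\vartheta/2$ for at least $\rho/16$ images $w$. For each such image, some sign $\sigma$ satisfies
\begin{equation}\label{eq:cell}
\big|V(\ind[f(\xi_u)=w,\ g(\xi_u)=\sigma])\big|\ge\vartheta/4.
\end{equation}
By Lemma~\ref{lem:walk}, the tuple $(g_0,\dots,g_b)$ contains such a map $g$ except with probability at most $(15/16)^b\le1/\rho$.

Call a probe \emph{good} if one of its maps $g_l$ satisfies \eqref{eq:cell} for at least $\rho/16$ pairs $(w,\sigma)$. We have shown that at most a $3/\rho$ fraction of the probes are not good. So the fraction of windows with no good probe is at most $(4/\rho)^{b'}\le1/n_0$.

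If a window has a good probe, the equations (b) give at least $\rho/16$ disjoint subsets of its range whose indicators have $|V|\ge\vartheta/4-1/n\ge\vartheta/8$. By the choice of $n$, each subset contains a value whose indicator has $|V|\ge1/n$. Finally, $\rho/16\ge\lceil\log^2n\rceil$ for large $n_0$, and $1/n_0\le n^{-\kappa}$ for an absolute constant $\kappa>0$. \qed

\subsection{Proof of Lemma~\ref{lem:boolean}}\label{app:boolean}

Consider Ambainis's function
\[
f(u_1,u_2,u_3,u_4)=\tfrac12(u_1u_2+u_2u_3+u_3u_4-u_4u_1).
\]
On $\{\pm1\}^4$ the four signed terms have product $-1$, so $f$ takes values in $\{\pm1\}$. Let $f^{(0)}$ be a single variable. Let $f^{(h)}$ be $f$ applied to four copies of $f^{(h-1)}$ on disjoint blocks of variables. Then $f^{(h)}$ has $4^h$ variables and degree at most $2^h$.

We claim that for every set $X$ of fewer than $3^h$ variables, there are a set $S$ of $2^h$ variables outside $X$ and a function $G$ of degree at most $2^h$ such that, identically,
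\[
|G|\le2^{2^h-1},\qquad\E_S[G]=0,\qquad\E_S[Gf^{(h)}]=1.
\]
For $h=0$ the set $X$ is empty, and we take $G=f^{(0)}$.

Let $h\ge1$, and let $u_1,\dots,u_4$ be the four copies of $f^{(h-1)}$. At most two blocks contain $3^{h-1}$ or more elements of $X$. So the induction hypothesis applies to two blocks $i\ne i'$. It gives sets $S_i,S_{i'}$ and functions $G_i,G_{i'}$, each depending only on its own block. Put $S=S_i\cup S_{i'}$. Averages over $S$ factor across the blocks.

\textbf{Case 1:} The monomial $u_iu_{i'}$ occurs in $f$, with coefficient $c/2$, where $c=\pm1$. Take $G=2cG_iG_{i'}$. Then $\E_S[G]=0$. Every other monomial of $f$ omits $u_i$ or $u_{i'}$, and so contributes zero to $\E_S[Gf^{(h)}]$. The monomial $u_iu_{i'}$ contributes $1$.

\textbf{Case 2:} The pair $\{i,i'\}$ is $\{1,3\}$ or $\{2,4\}$. Then $f=cu_i+c'u_{i'}$, where $c$ and $c'$ are linear in the other two inputs. Since $f$ is $\pm1$-valued, at every point one of $c,c'$ is $0$ and the other is $\pm1$. Take $G=cG_i+c'G_{i'}$. Then $\E_S[G]=0$, the cross terms average to zero, and $\E_S[Gf^{(h)}]=c^2+c'^2=1$.

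In both cases $G$ has degree at most $2^h$, and $|G|\le2\big(2^{2^{h-1}-1}\big)^2=2^{2^h-1}$. This proves the claim.

Now take $k$ copies $f_1,\dots,f_k$ of $f^{(h)}$ on disjoint variables. Let $c_{jq}=1$ if $j=q$, and $c_{jq}=-1$ otherwise. Define
\[
\phi_j=\prod_{q=1}^k\frac{1+c_{jq}f_q}{2}.
\]
These functions are $0/1$-valued, have degree at most $D$, and have disjoint supports. Given $j$ and $X$, apply the claim in each copy to get $S_q$ and $G_q$. Put $S=\bigcup_qS_q$ and $G=\prod_q2c_{jq}G_q$. Then $|S|=D$, the degree of $G$ is at most $D$, and $|G|\le2^D$. Moreover,
\[
\E_S[G\phi_j]=\prod_{q=1}^k\E_{S_q}\big[c_{jq}G_q+G_qf_q\big]=1.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

We give one gadget for each term in $\eta(k,L)=\max\{1/3,\ (t-3)/(2t)\}$.

For the first, let $Z=\{(-1,0),(0,0),(1,0)\}$. Take $b_1(p)=p_1$, $b_2(p)=-p_1$, and $b_q=0$ for $q>2$. The labels are $1,0,1$, so every linear classifier makes at least one mistake.

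For the second, let $Z$ consist of the points $(i,i^2)$ and $(i,i^2-1)$ for $i\in[t]$. Take $b_q(p)=2qp_1-q^2-p_2$. At these two points, $b_q$ equals $-(i-q)^2$ and $1-(i-q)^2$. So the first point has label $0$ and the second has label $1$.

If a linear classifier is correct on both points of a pair, its boundary line meets the segment between them. A vertical line meets at most one such segment. A line $p_2=cp_1+c'$ meets the $i$-th segment only if $\psi(i):=i^2-ci-c'$ lies in $[0,1]$. For $i<i'<i''$, the chord of $\psi$ from $i$ to $i''$ exceeds $\psi(i')$ by $(i'-i)(i''-i')$. If all three values of $\psi$ lie in $[0,1]$, this product is at most $1$, so $i''-i=2$. Hence a line meets at most three segments. The classifier therefore errs on at least $t-3$ of the $2t$ points. \qed

\end{document}
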